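# Larger step sizes for inertial split common fixed point algorithms: an operator threshold that is sharp under a rank condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Chen's inertial Krasnosel'skiĭ–Mann and viscosity algorithms for consistent split common fixed point problems with $p$ linear operators and demicontractive mappings that satisfy the demiclosedness principle. On an explicit range of step sizes, which strictly contains Chen's, we define a self-adjoint operator $M$. Under Chen's conditions on the inertial and viscosity terms, the algorithms converge weakly and strongly, respectively, if the relaxation parameters stay in a compact subinterval of $(0,1/\|M\|)$. For Chen's classes of mappings and each fixed tuple of linear operators of rank at least $p+2$, neither the range of step sizes nor the number $1/\|M\|$ can be enlarged. In that setting we obtain a necessary and sufficient condition for weak convergence with constant relaxation and constant inertia in $(0,1)$. We apply the results to split monotone inclusions.

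**MSC:** 47H05; 47H09; 47H10; 47J25

**Keywords:** Demicontractive mappings; Inertial methods; Split common fixed point problems; Step sizes; Periodic orbits

## 1 Introduction

Let $\mathcal H,\mathcal K_1,\dots,\mathcal K_p$ be real Hilbert spaces, and let $A_i:\mathcal H\to\mathcal K_i$ be nonzero bounded linear operators. For mappings $U_i:\mathcal H\to\mathcal H$ and $T_i:\mathcal K_i\to\mathcal K_i$, consider the following problem.

*General split common fixed point problem* (GSCFPP)

$$\text{Find a point of }\ \Gamma:=\{x\in\mathcal H\mid U_ix=x,\ T_iA_ix=A_ix,\ i=1,\dots,p\}.$$

Families of different sizes reduce to this form by repeating some members. The case $p=1$ goes back to Censor and Segal [6], and Moudafi [16] treated it for demicontractive mappings. Chen, Sahu and Wong [8] approached the general case through the operator

$$S=\sum_{i=1}^p\omega_iU_i\bigl(I-\gamma_iA_i^*(I-T_i)A_i\bigr),\qquad \gamma_i,\omega_i>0,\quad\sum_{i=1}^p\omega_i=1.$$

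Chen [7] added an inertial step of the type used by Álvarez and Attouch [1]:

$$z_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-s_n)z_n+s_nSz_n.\tag{1.1}$$

Suppose that $U_i$ is $\alpha_i$-strongly quasi-nonexpansive, $T_i$ is $\beta_i$-demicontractive, $I-U_i$ and $I-T_i$ are demiclosed at zero, and $\Gamma\ne\emptyset$. Then [7, Theorem 3.7] gives weak convergence to a solution if

$$\alpha_i>0,\qquad \gamma_i\|A_i\|^2<1-\beta_i,\qquad 0<a\le s_n\le1,\tag{1.2}$$

and

$$\vartheta_n\ge0,\qquad\sup_n\vartheta_n<1,\qquad\sum_n\vartheta_n\|x_n-x_{n-1}\|^2<\infty.\tag{1.3}$$

Later inertial methods for related split problems change the algorithm and use self-adaptive steps, see for example [4, 10]. We keep (1.1) and ask what should replace (1.2).

Let $\alpha_i>-1$, so that $U_i$ need only be demicontractive. Consider the condition

$$\gamma_i\|A_i\|^2<(1+\alpha_i)(1-\beta_i),\qquad i=1,\dots,p.\tag{1.4}$$

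When it holds, put

$$M_i=(1-\alpha_i)I+\alpha_i^2\Bigl((1+\alpha_i)I-\frac{\gamma_i}{1-\beta_i}A_i^*A_i\Bigr)^{-1},\qquad M=\sum_{i=1}^p\omega_iM_i,\qquad s^*=\frac1{\|M\|}.\tag{1.5}$$

When it fails, put $s^*=0$. Finally, let

$$\kappa(\vartheta)=1+\frac{\vartheta(1+\vartheta)}{(1-\vartheta)^2},\qquad 0\le\vartheta<1.$$

Our results are as follows. In the last two we exclude the borderline case in which $\alpha_i=0$ and $\gamma_i\|A_i\|^2=1-\beta_i$ for some $i$.

1. Under (1.3), the iteration converges weakly to a solution if $0<\liminf s_n\le\limsup s_n<s^*$ (Theorem 3.5). Since (1.2) implies $s^*>1$, this contains Chen's theorem. The viscosity theorem of [7] extends in the same way (Theorem 3.8).
2. Suppose that $\dim\mathcal H\ge2p$ and each $A_i$ has rank at least $p$. For every bounded sequence with $\inf s_n>0$ and $\limsup s_n>s^*$, there are smooth mappings $U_i,T_i$ satisfying the above assumptions for which (1.1) diverges although (1.3) holds (Theorem 3.11).
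3. Suppose that each $A_i$ has rank at least $p+2$, or that the spaces are complex and the $A_i$ are complex-linear. For $s_n\equiv s>0$ and $\vartheta_n\equiv\vartheta\in(0,1)$, weak convergence to a solution holds for all such $U_i,T_i$ and all initial points **if and only if** $s\,\kappa(\vartheta)\le s^*$ (Corollary 3.14).

The closest earlier work is Cegielski's study [5] of compositions and convex combinations of demicontractions, with applications to projected Landweber methods. Related composition rules appear in [2, 17]. Applied to each summand of $S$, such rules lead to (1.4) and to the scalar relaxation bound

$$s_{\rm sc}=\Bigl(\sum_i\omega_i\|M_i\|\Bigr)^{-1}\le s^*.$$

The two bounds agree if $p=1$ or all $A_i$ coincide, and in those cases our contribution is the necessity. In general $s^*/s_{\rm sc}$ can be arbitrarily close to $p$ (Example 5.1). The sharpness results in [5, 13] concern the constants of a composition over a whole class of mappings. Ours produce nonconvergent iterates for each prescribed tuple $(A_1,\dots,A_p)$ as above. We know of no earlier result of this kind for the GSCFPP.

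The factor $\kappa(\vartheta)$ is known. It appears, with a strict inequality, in the convergence theorem of Maulén, Fierro and Peypouquet [15], and Cortild and Peypouquet [9] tested its tightness numerically on rotations. Operator-valued cocoercivity constants have been used for forward–backward methods, for example in [11]. The use of quadratic constraints, attracting cycles and roots of unity to analyze momentum methods comes from [12, 14].

Section 2 collects the tools we need. Section 3 proves convergence below the threshold and failure above it. Section 4 treats split monotone inclusions, and Sect. 5 computes the threshold in two examples.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $\operatorname{Fix}(W)$ for the fixed point set of $W$.

**Definition 2.1** Let $\beta<1$. A self-mapping $W$ of a Hilbert space is *$\beta$-demicontractive* if $\operatorname{Fix}(W)\neq\emptyset$ and

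$$2\langle x-Wx,x-z\rangle\ge(1-\beta)\|x-Wx\|^2\quad\text{for all }x\text{ and all }z\in\operatorname{Fix}(W).\tag{2.1}$$

For $\alpha>0$, a $(-\alpha)$-demicontractive mapping is called *$\alpha$-strongly quasi-nonexpansive*.

With $N=I-(1-\beta)(I-W)$, inequality (2.1) is equivalent to $\|Nx-z\|\le\|x-z\|$.

**Definition 2.2** The mapping $I-W$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Wx_n\to0$ imply $Wx=x$.

This property holds for every nonexpansive $W$ [3].

**Lemma 2.3** ([18]) *Let $D\subset\mathcal H$ be nonempty. If $\lim\|x_n-z\|$ exists for each $z\in D$ and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

**Lemma 2.4** ([1]) *Let $\varphi_n,\delta_n\ge0$, $\sum\delta_n<\infty$ and $0\le\vartheta_n\le\vartheta<1$. If $\varphi_{n+1}-\varphi_n\le\vartheta_n(\varphi_n-\varphi_{n-1})+\delta_n$ for all $n$, then $\{\varphi_n\}$ converges.*

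For a nonempty closed convex set $D$, with metric projection $P_D$, we use the following conditions from [7].

- **(V1)** $f$ is a contraction on $\mathcal H$ with constant $\rho\in(0,1)$, and $x^*=P_Df(x^*)$.
- **(V2)** $\|f_n(x)-f_n(y)\|\le\rho_n\|x-y\|+a_n$ for all $x,y$, where $\rho_n\in[0,1)$, $\rho_n\to\rho$ and $0\le a_n\to0$. Moreover, $f_n(x^*)\to f(x^*)$.
- **(V3)** $t_n\in(0,1)$, $t_n\to0$, $\sum t_n=\infty$, $\vartheta_n\ge0$, $\sup\vartheta_n<1$ and $\vartheta_n\|x_n-x_{n-1}\|/t_n\to0$.

**Lemma 2.5** ([7, Lemma 3.10], with $p=1$ and $A_1=T_1=I$) *Let $W$ be strongly quasi-nonexpansive, with $I-W$ demiclosed at zero. Assume* (V1)–(V3) *with $D=\operatorname{Fix}(W)$, and $0<\inf s_n\le\sup s_n<1$. If $z_n=x_n+\vartheta_n(x_n-x_{n-1})$ and*

$$x_{n+1}=(1-s_n)z_n+s_n\bigl(t_nf_n(z_n)+(1-t_n)Wz_n\bigr),$$

*then $x_n\to x^*$.*

## 3 Inertial algorithms for the GSCFPP

Fix the operators $A_i\ne0$, the weights $\omega_i$, and numbers $\alpha_i>-1$, $\beta_i<1$, $\gamma_i>0$. A family $(U_i,T_i)_{i=1}^p$ is *admissible* if $U_i$ is $(-\alpha_i)$-demicontractive, $T_i$ is $\beta_i$-demicontractive, all $I-U_i$ and $I-T_i$ are demiclosed at zero, and $\Gamma\ne\emptyset$. Put

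$$G_i=\frac{\gamma_i}{1-\beta_i}A_i^*A_i,\qquad D_i=(1+\alpha_i)I-G_i.$$

Thus (1.4) says that $\|G_i\|<1+\alpha_i$ for all $i$. We treat the $2p$ residuals produced by one evaluation of $S$ as a single vector.

**Definition 3.1** Let $\mathcal R=\prod_{i=1}^p(\mathcal K_i\times\mathcal H)$. For $\mathbf r=(u_i,v_i)_{i=1}^p\in\mathcal R$ and $x\in\mathcal H$, set

$$\begin{aligned}
L\mathbf r&=\sum_i\omega_i(\gamma_iA_i^*u_i+v_i),\\
Q(\mathbf r)&=\sum_i\omega_i\bigl[\gamma_i(1-\beta_i)\|u_i\|^2+2\gamma_i\langle u_i,A_iv_i\rangle+(1+\alpha_i)\|v_i\|^2\bigr],\\
\Phi_i(x,\mathbf r)&=\gamma_i\bigl[2\langle u_i,A_ix\rangle-(1-\beta_i)\|u_i\|^2\bigr],\\
\Psi_i(x,\mathbf r)&=2\langle v_i,x-\gamma_iA_i^*u_i\rangle-(1+\alpha_i)\|v_i\|^2.
\end{aligned}$$

Expanding these expressions gives

$$\sum_i\omega_i\bigl(\Phi_i(x,\mathbf r)+\Psi_i(x,\mathbf r)\bigr)=2\langle L\mathbf r,x\rangle-Q(\mathbf r).\tag{3.1}$$

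**Lemma 3.2** *Assume* (1.4). *Then $Q^{1/2}$ is an equivalent Hilbert norm on $\mathcal R$, and*

$$Q(\mathbf r)\ge s^*\|L\mathbf r\|^2\quad\text{for all }\mathbf r\in\mathcal R.\tag{3.2}$$

*Moreover, the operator $E:\mathcal H\to\mathcal R$ given by*

$$Ex=\Bigl(\frac{\alpha_i}{1-\beta_i}A_iD_i^{-1}x,\ \ x-\alpha_iD_i^{-1}x\Bigr)_{i=1}^p$$

*satisfies $LE=M$ and $Q(Ex)=\langle Mx,x\rangle$.*

*Proof* The substitution $w_i=u_i+A_iv_i/(1-\beta_i)$, with $v_i$ unchanged, is a linear homeomorphism of $\mathcal R$. It gives

$$Q(\mathbf r)=\sum_i\omega_i\bigl[\gamma_i(1-\beta_i)\|w_i\|^2+\langle D_iv_i,v_i\rangle\bigr],\qquad L\mathbf r=\sum_i\omega_i\bigl[\gamma_iA_i^*w_i+(I-G_i)v_i\bigr].\tag{3.3}$$

Since $D_i\ge(1+\alpha_i-\|G_i\|)I$, the first assertion follows.

By (3.3), the adjoint of $L$ for this Hilbert norm sends $x$ to the vector with

$$w_i=\frac{A_ix}{1-\beta_i},\qquad v_i=D_i^{-1}(I-G_i)x.$$

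As $I-G_i=D_i-\alpha_iI$, this vector is $Ex$. Also,

$$G_i+(I-G_i)^2D_i^{-1}=G_i+D_i-2\alpha_iI+\alpha_i^2D_i^{-1}=M_i.$$

Hence $LE=M$ and $Q(Ex)=\langle Mx,x\rangle$. The squared norm of $L$ with respect to $Q^{1/2}$ is $\|LE\|=\|M\|$, which gives (3.2). Note that $M\neq0$, because $M_i\ge(1+\alpha_i)^{-1}I$. ∎

**Lemma 3.3** *Assume* (1.4), *and let the family be admissible. Then $\operatorname{Fix}(S)=\Gamma$, the mapping $I-S$ is demiclosed at zero, and*

$$\|(1-s)x+sSx-z\|^2\le\|x-z\|^2-s(s^*-s)\|x-Sx\|^2\tag{3.4}$$

*for all $x\in\mathcal H$, $z\in\Gamma$ and $s>0$.*

*Proof* Define $\mathbf r(x)=(u_i,v_i)_i$ by

$$u_i=(I-T_i)A_ix,\qquad V_ix=x-\gamma_iA_i^*u_i,\qquad v_i=(I-U_i)V_ix.$$

Then $x-Sx=L\mathbf r(x)$. By (2.1), all $\Phi_i(x-z,\mathbf r(x))$ and $\Psi_i(x-z,\mathbf r(x))$ are nonnegative. So (3.1) and (3.2) yield

$$2\langle x-Sx,x-z\rangle\ge Q(\mathbf r(x))\ge s^*\|x-Sx\|^2.\tag{3.5}$$

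Expanding the left side of (3.4) now proves (3.4).

Let $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$. By (3.5), $Q(\mathbf r(x_n))\to0$, hence $\mathbf r(x_n)\to0$. Therefore $A_ix_n\rightharpoonup A_ix$ and $V_ix_n\rightharpoonup x$. The demiclosedness of $I-T_i$ and $I-U_i$ gives $x\in\Gamma$. Constant sequences show that $\operatorname{Fix}(S)\subset\Gamma$, and the reverse inclusion is immediate. ∎

### 3.1 Weak convergence: the inertial Krasnosel'skiĭ–Mann algorithm

**Algorithm 3.4** (iKMA [7]) Choose $x_0,x_1\in\mathcal H$, $s_n>0$ and $\vartheta_n\in[0,1)$, and compute $z_n,x_{n+1}$ by (1.1) for $n\ge1$.

**Theorem 3.5** *Assume* (1.4), *and let the family be admissible. Algorithm 3.4 converges weakly to a point of $\Gamma$ in each of the following cases:*

(a) *condition* (1.3) *holds and $0<\liminf s_n\le\limsup s_n<s^*$;*

(b) *$\vartheta_n\equiv\vartheta\in(0,1)$, $s_n\equiv s>0$ and $s\,\kappa(\vartheta)\le s^*$.*

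*Proof* Fix $z\in\Gamma$, and put $\varphi_n=\|x_n-z\|^2$ and $d_n=x_n-x_{n-1}$. Expanding $\|z_n-z\|^2$ in (3.4), we obtain

$$\varphi_{n+1}\le\varphi_n+\vartheta_n(\varphi_n-\varphi_{n-1})+\vartheta_n(1+\vartheta_n)\|d_n\|^2-s_n(s^*-s_n)\|z_n-Sz_n\|^2.\tag{3.6}$$

By Lemmas 2.3 and 3.3, it suffices to prove that $\{\varphi_n\}$ converges, $z_n-x_n\to0$ and $z_n-Sz_n\to0$.

(a) For large $n$, the numbers $s_n(s^*-s_n)$ have a positive lower bound. By Lemma 2.4, $\{\varphi_n\}$ converges, and then (3.6) gives $z_n-Sz_n\to0$. Also $\|z_n-x_n\|^2\le\vartheta_n\|d_n\|^2\to0$.

(b) We use the energy of [15]. Put $\nu=\kappa(\vartheta)-1>0$. Since $s(Sz_n-z_n)=d_{n+1}-\vartheta d_n$ and $s^*/s-1\ge\nu$, the term subtracted in (3.6) is at least

$$\nu\|d_{n+1}-\vartheta d_n\|^2=\nu\bigl[(1-\vartheta)\|d_{n+1}\|^2-\vartheta(1-\vartheta)\|d_n\|^2+\vartheta\|d_{n+1}-d_n\|^2\bigr].$$

Let $\mathcal E_n=\varphi_n-\vartheta\varphi_{n-1}+\nu(1-\vartheta)\|d_n\|^2$. As $\vartheta(1+\vartheta)=\nu(1-\vartheta)^2$, we get

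$$\mathcal E_{n+1}+\nu\vartheta\|d_{n+1}-d_n\|^2\le\mathcal E_n.$$

In particular $\varphi_n\le\vartheta\varphi_{n-1}+\mathcal E_1$, so $\{x_n\}$ is bounded. Hence $\{\mathcal E_n\}$ is bounded below and converges, and $d_{n+1}-d_n\to0$.

For fixed $k$ it follows that $kd_n-(x_{n+k}-x_n)\to0$. Thus $\limsup\|d_n\|\le2\sup_n\|x_n\|/k$ for every $k$, and so $d_n\to0$. This gives $z_n-x_n\to0$, $z_n-Sz_n\to0$ and $\varphi_n-\varphi_{n-1}\to0$. Finally, $(1-\vartheta)\varphi_n-\mathcal E_n\to0$, so $\{\varphi_n\}$ converges. ∎

*Remark 3.6* We have

$$\|M_i\|=1-\alpha_i+\frac{\alpha_i^2}{1+\alpha_i-\|G_i\|}.$$

This is less than $1$ if $\alpha_i>0$ and $\|G_i\|<1$. Hence (1.2) implies $s^*>1$, and [7, Theorem 3.7] is a special case of (a).

### 3.2 Strong convergence: the inertial viscosity algorithm

**Algorithm 3.7** (iNCVA [7]) Choose $x_0,x_1\in\mathcal H$ and $s_n>0$, and for $n\ge1$ set

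$$z_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-s_n)z_n+s_n\bigl(t_nf_n(z_n)+(1-t_n)Sz_n\bigr).$$

**Theorem 3.8** *Assume* (1.4), *and let the family be admissible. If* (V1)–(V3) *hold with $D=\Gamma$ and $0<\liminf s_n\le\limsup s_n<s^*$, then Algorithm 3.7 converges strongly to $x^*=P_\Gamma f(x^*)$.*

*Proof* Choose $b$ with $\limsup s_n<b<s^*$, and put $W=(1-b)I+bS$. By Lemma 3.3, $W$ is $(s^*/b-1)$-strongly quasi-nonexpansive, $\operatorname{Fix}(W)=\Gamma$, and $I-W$ is demiclosed at zero. In particular, $\Gamma$ is closed and convex. Set

$$s_n'=s_nt_n+\frac{s_n(1-t_n)}b,\qquad t_n'=\frac{s_nt_n}{s_n'}\in(0,1).$$

Then

$$x_{n+1}=(1-s_n')z_n+s_n'\bigl(t_n'f_n(z_n)+(1-t_n')Wz_n\bigr).$$

Moreover, $s_n'-s_n/b\to0$ and $t_n'/t_n\to b$. So Lemma 2.5 applies after finitely many indices are discarded. ∎

### 3.3 Failure beyond the threshold

In this subsection (1.4) may fail, in which case $s^*=0$. We assume throughout the subsection that

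$$\text{no index }i\text{ has both }\alpha_i=0\text{ and }\gamma_i\|A_i\|^2=1-\beta_i.\tag{3.7}$$

This is automatic in the setting of [7], where $\alpha_i>0$. By the *complex case* we mean that all spaces are complex Hilbert spaces, regarded as real spaces through the real part of the inner product, and that all $A_i$ are complex-linear. The imaginary unit is denoted by $\iota$.

We first find a residual vector that violates (3.2) with any larger constant.

**Lemma 3.9** *Let $\sigma>s^*$. There are a unit vector $e$ with $A_ie\ne0$ for all $i$, a real number $m$, and $\mathbf r=(u_i,v_i)_i\in\mathcal R$ such that*

$$L\mathbf r=me,\qquad Q(\mathbf r)<\sigma m^2.$$

*The $2p$ vectors $A_i^*u_i,v_i$ span a real subspace of dimension at most $p+1$. In the complex case they are all orthogonal to $\iota e$.*

*Proof* We find a bounded linear $F:\mathcal H\to\mathcal R$, a number $m$ and unit vectors $e_k$ with

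$$LFe_k-me_k\to0,\qquad \lim_kQ(Fe_k)<\sigma m^2.\tag{3.8}$$

Recall that the norm of a positive self-adjoint operator is an approximate eigenvalue.

If (1.4) holds, take $F=E$, $m=\|M\|$, and $e_k$ with $Me_k-me_k\to0$. By Lemma 3.2, $Q(Fe_k)\to m<\sigma m^2$.

Otherwise $g:=\|G_j\|\ge1+\alpha_j$ for some $j$. Let $Fx$ have $j$th component $(-A_jx/(1-\beta_j),x)$ and all other components zero. The identities (3.3), which do not require (1.4), give

$$LF=\omega_j(I-G_j),\qquad Q(Fx)=\omega_j\langle D_jx,x\rangle.$$

Take $e_k$ with $G_je_k-ge_k\to0$, and $m=\omega_j(1-g)$. Then $Q(Fe_k)\to\omega_j(1+\alpha_j-g)\le0$. By (3.7), this limit and $m$ are not both zero. So (3.8) holds.

The kernels of the $A_i$ are nowhere dense, so we may assume that $A_ie_k\ne0$ for all $i,k$. Take $e=e_k$ with $k$ large, and obtain $\mathbf r$ from $Fe$ by adding $me-LFe$ to every $v_i$. Then $L\mathbf r=me$ and $Q(\mathbf r)<\sigma m^2$.

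In the first case, $G_iD_i^{-1}=(1+\alpha_i)D_i^{-1}-I$ shows that the $2p$ vectors lie in the real span of $e,D_1^{-1}e,\dots,D_p^{-1}e$. In the second case they lie in the real span of $e,G_je$. In the complex case, each of these spanning vectors is the image of $e$ under a complex-linear self-adjoint operator, and is therefore orthogonal to $\iota e$ in the real inner product. ∎

Call $\mathbf r$ *compatible with $x$* if $\Phi_i(x,\mathbf r)>0$ and $\Psi_i(x,\mathbf r)>0$ for all $i$. This is an open condition, preserved when $x$ and $\mathbf r$ are multiplied by the same positive number. For a fixed $\vartheta\in[0,1)$ and any sequence $\{y_n\}$, write $\hat y_n=y_n+\vartheta(y_n-y_{n-1})$.

The next lemma turns compatible residuals into an actual problem.

**Lemma 3.10** *Let $s_n>0$, let $\mathbf r_n=(u_{i,n},v_{i,n})_i$ be compatible with $\hat x_n$, and suppose that*

$$x_{n+1}=\hat x_n-s_nL\mathbf r_n,\qquad n\ge1.\tag{3.9}$$

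*Assume one of the following:*

(i) *the sequences $x_n$, $\mathbf r_n$ and $s_n$ have a common period $P\ge2$;*

(ii) *$\vartheta=0$, and $\|A_ix_n\|\to\infty$ and $\|x_n-\gamma_iA_i^*u_{i,n}\|\to\infty$ for all $i$.*

*Then, after a bounded perturbation of $\{x_n\}$, there is an admissible family of $C^\infty$ mappings with $\Gamma=\{0\}$ such that, for every $n$,*

$$(1-s_n)x+s_nSx=x_{n+1}\quad\text{for all }x\text{ in a neighborhood of }\hat x_n.\tag{3.10}$$

*In case* (i) *the perturbed sequence is periodic and nonconstant, and the mappings are Lipschitz.*

*Proof* Let $J=\{1,\dots,P\}$ in case (i) and $J=\{1,2,\dots\}$ in case (ii).

*Step 1: separating the points.* Choose $c$ with $A_ic\ne0$ for all $i$. Replace $x_n$ by $x_n+\epsilon_nc$, and add $(\hat\epsilon_n-\epsilon_{n+1})c/s_n$ to every $v_{i,n}$. This preserves (3.9). We choose the real numbers $\epsilon_n$ so that compatibility persists and, for each $i$, both families

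$$\{A_i\hat x_n\}_{n\in J},\qquad\{\hat x_n-\gamma_iA_i^*u_{i,n}\}_{n\in J}\tag{3.11}$$

consist of distinct points.

In case (i), the map $\epsilon\mapsto\hat\epsilon$ is injective on $P$-periodic sequences, because $\hat\epsilon=0$ means $\epsilon_n=\frac{\vartheta}{1+\vartheta}\epsilon_{n-1}$. It is therefore bijective. Prescribe $\hat\epsilon_n=n\delta$ for $n\in J$. Each coincidence in (3.11) occurs for at most one $\delta$, so every sufficiently small $\delta>0$ works.

In case (ii), there are $\bar\epsilon_n\in(0,1]$ such that compatibility persists whenever $|\epsilon_n|\le\bar\epsilon_n$ for all $n$. Choose the $\epsilon_n$ successively, avoiding finitely many values each time.

*Step 2: interpolation.* Let $\mu>0$, and let $y_n$, $n\in J$, be distinct points of a Hilbert space, only finitely many of which lie in any bounded set. Let $R_n$ be continuous affine maps with

$$2\langle R_ny_n,y_n\rangle>\mu\|R_ny_n\|^2,\quad\text{that is,}\quad\|y_n-\mu R_ny_n\|<\|y_n\|.$$

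Choose disjoint closed balls centered at the $y_n$, of radii at most $1$, on which $\|y-\mu R_ny\|\le q_n\|y\|$ with $q_n<1$. Let $\psi_n$ be a smooth radial function with values in $[0,1]$, supported in the $n$th ball and equal to $1$ near $y_n$. Define

$$Ny=\sum_{n\in J}\psi_n(y)(y-\mu R_ny),\qquad W=I-\frac1\mu(I-N).$$

Then $W$ is smooth, it is Lipschitz if $J$ is finite, and $I-W=R_n$ near $y_n$.

On each bounded set, $\|Ny\|\le q\|y\|$ for some $q<1$. Hence $\operatorname{Fix}(W)=\{0\}$ and $W$ is $(1-\mu)$-demicontractive. For the same reason, a bounded sequence along which $I-W$ tends to zero must itself tend to zero. So $I-W$ is demiclosed at zero.

*Step 3: the mappings.* Obtain $T_i$ from Step 2 with the first family in (3.11), $\mu=1-\beta_i$ and $R_n\equiv u_{i,n}$. Obtain $U_i$ with the second family, $\mu=1+\alpha_i$ and

$$R_ny=v_{i,n}+\frac{y-y_n}{s_n}.$$

The strict inequalities required in Step 2 are exactly compatibility. For $x$ near $\hat x_n$ we get $x-Sx=L\mathbf r_n+(x-\hat x_n)/s_n$. Together with (3.9), this is (3.10). ∎

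We now show that relaxation parameters exceeding $s^*$ by a fixed margin can cause divergence if they occur infinitely often, however sparsely.

**Theorem 3.11** *Assume* (3.7). *Suppose that $\dim\mathcal H\ge2p$ and that $A_1^*\bar u_1,\dots,A_p^*\bar u_p$ are linearly independent for some $\bar u_i\in\mathcal K_i$. Let $\{s_n\}$ be bounded, with $\inf s_n>0$ and $\limsup s_n>s^*$.*

*Then there are an admissible family of $C^\infty$ mappings, initial points, and numbers $\bar\vartheta_n>0$ with the following property: for every choice of $\vartheta_n\in[0,\bar\vartheta_n]$, Algorithm 3.4 satisfies* (1.3) *and $\|x_n\|\to\infty$.*

The vectors $\bar u_i$ exist whenever each $A_i$ has rank at least $p$. For $p=1$ the assumption on the spaces and operators is just $\dim\mathcal H\ge2$.

*Proof* Put $a=\inf s_n$ and $\sigma=\limsup s_n$.

*Step 1: an expanding step.* By Lemma 3.9, there is $\mathbf r$ with $Q(\mathbf r)<\sigma\|L\mathbf r\|^2$. Choose $\bar v_i$ so that the $2p$ vectors $A_i^*\bar u_i,\bar v_i$ are independent. The Gram determinant of the vectors $A_i^*(u_i+t\bar u_i)$, $v_i+t\bar v_i$ is a nonzero polynomial in $t$. After a small change of $\mathbf r$, we may therefore assume that the vectors $A_i^*u_i,v_i$ are independent.

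Put $h=L\mathbf r$ and choose $\delta$ with $0<2\delta<\sigma\|h\|^2-Q(\mathbf r)$. The functions $\Phi_i(\cdot,\mathbf r)$ and $\Psi_i(\cdot,\mathbf r)$ are affine with independent gradients. So there is a point $\bar x$ at which they all equal $\delta$. By (3.1), $2\langle h,\bar x\rangle=Q(\mathbf r)+2\delta<\sigma\|h\|^2$. Thus

$$\mathbf r\text{ is compatible with }\bar x,\qquad\|\bar x-\sigma h\|>\|\bar x\|.$$

Moving $\bar x$ slightly, we may also assume that $A_i(\bar x-\sigma h)\ne0$ for all $i$. Compatibility implies $A_i\bar x\ne0$ and $\bar x-\gamma_iA_i^*u_i\ne0$. Fix $\lambda>1$ with $\lambda^2\|\bar x\|<\|\bar x-\sigma h\|$.

*Step 2: slow steps.* Call a pair $(y,y')$ *slow* if

$$2a\langle y-y',y\rangle>\max_i(1+\alpha_i)\,\|y-y'\|^2.$$

This condition is open and invariant under scaling. Suppose that $(y,y')$ is slow, $s\ge a$, and $A_iy\ne0$ for all $i$. For small $t>0$, the vector $\mathbf r'$ with components

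$$u_i'=tA_iy,\qquad v_i'=\frac{y-y'}s-\gamma_iA_i^*u_i'\tag{3.12}$$

is compatible with $y$. It satisfies $y'=y-sL\mathbf r'$ and $\|y-\gamma_iA_i^*u_i'\|\ge\|y\|/2$.

If $0<\|y'\|<\|y\|$, then for every large $K$ a chain of $K$ slow steps leads from $y$ to $y'$. Indeed, identify a plane through $0,y,y'$ with $\mathbb C$, and write $y'=y\exp(-\ell)$ with $\operatorname{Re}\ell>0$. The points $y\exp(-j\ell/K)$ form such a chain, because $\operatorname{Re}(1-\exp(-\ell/K))\sim\operatorname{Re}\ell/K$, whereas $|1-\exp(-\ell/K)|^2=O(K^{-2})$. If $y'$ is a positive multiple of $y$, we take $\ell$ real, and the chain lies on the segment $[y,y']$.

*Step 3: the orbit.* Take a slow chain $y_0=\bar x-\sigma h,\ y_1,\dots,y_K=\lambda^2\bar x$. After moving its interior points slightly, $A_iy_j\ne0$ for all $i,j$. Choose indices $n_1<n_2<\cdots$ with sufficiently large gaps, and with $s_{n_k}$ so close to $\sigma$ that $(\bar x-s_{n_k}h,y_1)$ is slow and $\|A_i(\bar x-s_{n_k}h)\|\ge\|A_iy_0\|/2$ for all $i$. Set

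$$x_{n_k}=\lambda^k\bar x,\qquad x_{n_k+1}=\lambda^k(\bar x-s_{n_k}h),\qquad x_{n_k+1+j}=\lambda^ky_j\quad(1\le j\le K).$$

Use the remaining steps up to $n_{k+1}$ for a slow chain along the segment from $\lambda^{k+2}\bar x$ to $\lambda^{k+1}\bar x$. For $n<n_1$, put $x_n=q^{\,n_1-n}x_{n_1}$, where $q>1$ is so close to $1$ that these steps are slow.

Let $\mathbf r_{n_k}=\lambda^k\mathbf r$, and use (3.12) with $s=s_n$ at all other indices. Then (3.9) holds with $\vartheta=0$. For $n_k\le n<n_{k+1}$, the norms in Lemma 3.10(ii) are bounded below by a fixed positive multiple of $\lambda^k$. That lemma gives an admissible family and a sequence satisfying (3.10), with $\|x_n\|\to\infty$.

Choose $\bar\vartheta_n\in(0,1/2]$ so small that $\bar\vartheta_n\|x_n-x_{n-1}\|^2\le2^{-n}$, and that $z_n$ lies in the neighborhood in (3.10) whenever $0\le\vartheta_n\le\bar\vartheta_n$. For all such parameters, Algorithm 3.4 generates this same sequence. ∎

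Constant inertia requires another construction. The next lemma shows that, near a suitable vector, the $2p$ compatibility inequalities reduce to a single one.

**Lemma 3.12** *Let $\mathbf r=(u_i,v_i)_i$, and let $c$ be a unit vector orthogonal to all $A_i^*u_i,v_i$, with $A_ic\ne0$ for all $i$. Let $y,y'\in\mathcal H$ and $\nu\in\mathbb R$ satisfy*

$$2\langle L\mathbf r,y\rangle+2\nu>Q(\mathbf r).$$

*Then there is $\mathbf r'$ with $L\mathbf r'=\nu c$ such that $\varepsilon\mathbf r+\varepsilon^2\mathbf r'$ is compatible with $c+\varepsilon y+\varepsilon^2y'$ for all small $\varepsilon>0$.*

*Proof* For real $\lambda_i,\nu_i$, put

$$u_i'=\lambda_iA_ic,\qquad v_i'=\nu_ic-\gamma_i\lambda_iA_i^*A_ic.$$

Then $L\mathbf r'=(\sum_i\omega_i\nu_i)c$. Evaluate $\Phi_i$ and $\Psi_i$ at $(c+\varepsilon y+\varepsilon^2y',\ \varepsilon\mathbf r+\varepsilon^2\mathbf r')$. The terms of order $\varepsilon$ vanish by orthogonality. After division by $\varepsilon^2$, the two values tend to

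$$\Phi_i(y,\mathbf r)+2\gamma_i\lambda_i\|A_ic\|^2\qquad\text{and}\qquad\Psi_i(y,\mathbf r)+2\nu_i-2\gamma_i\lambda_i\|A_ic\|^2.$$

Choose $\lambda_i$, and then $\nu_i$, so that both limits equal $\langle L\mathbf r,y\rangle+\nu-Q(\mathbf r)/2$, which is positive. Summing with the weights $\omega_i$ and using (3.1) gives $\sum_i\omega_i\nu_i=\nu$. ∎

**Theorem 3.13** *Assume* (3.7). *Let $s_n\equiv s>0$ and $\vartheta_n\equiv\vartheta\in[0,1)$, with $s\,\kappa(\vartheta)>s^*$.*

(a) *Suppose that every $A_i$ has rank at least $p+2$. Then there is an admissible family of Lipschitz $C^\infty$ mappings for which Algorithm 3.4 enters a nonconstant periodic orbit from a nonempty open set of pairs $(x_0,x_1)$.*

(b) *In the complex case, with no rank assumption, there is an admissible family of bounded linear operators for which $\|x_n\|$ grows geometrically from some initial pair. The operators have the form*

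$$U_i=I-\frac{I-N_i}{1+\alpha_i},\qquad T_i=I-\frac{I-N_i'}{1-\beta_i},\qquad\|N_i\|,\|N_i'\|<1.$$

*Proof* Take $e,m,\mathbf r$ from Lemma 3.9 with $\sigma=s\kappa(\vartheta)$, and put $h=L\mathbf r=me$.

(a) The orthogonal complement of the vectors $A_i^*u_i,v_i$ has codimension at most $p+1$, so no $A_i$ vanishes on it. A real vector space is not a finite union of proper subspaces. Hence this complement contains a unit vector $c$ with $A_ic\ne0$ for all $i$.

For $P\ge3$ let $w=\exp(2\pi\iota/P)$. Choose $P$ so large that

$$Q(\mathbf r)<s\kappa_Pm^2,\qquad\text{where }\kappa_P=1+\frac{\vartheta(1+\vartheta)}{|w-\vartheta|^2}.$$

Put $\xi_n=\operatorname{Re}w^n$ and $\tau_n=(\hat\xi_n-\xi_{n+1})/s$, and write $\operatorname{av}$ for the mean over one period. We have

$$|1+\vartheta-\vartheta/w|^2=1+\vartheta(1+\vartheta)|w-1|^2,\qquad 1+\vartheta-\frac\vartheta w-w=-\frac{(w-1)(w-\vartheta)}w.$$

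Consequently,

$$\operatorname{av}(\hat\xi_n^2-\xi_{n+1}^2)=\tfrac12\vartheta(1+\vartheta)|w-1|^2,\qquad s^2\operatorname{av}(\tau_n^2)=\tfrac12|w-1|^2|w-\vartheta|^2>0.$$

Since $2s\tau_n\hat\xi_n=\hat\xi_n^2-\xi_{n+1}^2+s^2\tau_n^2$, it follows that $\operatorname{av}(2\tau_n\hat\xi_n)=s\kappa_P\operatorname{av}(\tau_n^2)$. Therefore the numbers

$$b_n=2\tau_n\hat\xi_nm^2-\tau_n^2Q(\mathbf r)$$

have positive mean $\bar b$. Put $\nu_n=(\bar b-b_n)/2$, which has mean zero.

On real $P$-periodic sequences, the map $\eta\mapsto(\hat\eta_n-\eta_{n+1})_n$ takes values of mean zero. Its kernel consists of the constants, since a member of the kernel satisfies $\eta_{n+1}-\eta_n=\vartheta(\eta_n-\eta_{n-1})$. Counting dimensions, we find a periodic $\eta$ with $\hat\eta_n-\eta_{n+1}=s\nu_n$. Define

$$x_n=c+\varepsilon\xi_nh+\varepsilon^2\eta_nc.$$

For each $n$ in one period, apply Lemma 3.12 to $\tau_n\mathbf r$, $y=\hat\xi_nh$, $y'=\hat\eta_nc$ and $\nu=\nu_n$. Its hypothesis is $b_n+2\nu_n=\bar b>0$. For one sufficiently small $\varepsilon$, we obtain periodic vectors $\mathbf r_n$, compatible with $\hat x_n$, such that

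$$sL\mathbf r_n=s(\varepsilon\tau_nh+\varepsilon^2\nu_nc)=\hat x_n-x_{n+1}.$$

Lemma 3.10(i) now supplies the family and a nonconstant periodic orbit. By (3.10), every initial pair close enough to $(x_0,x_1)$ produces exactly $x_2,x_3,\dots$.

(b) We have $Q(\iota\mathbf r)=Q(\mathbf r)$, and $e$ is orthogonal to all $\iota A_i^*u_i$ and $\iota v_i$. Choose $\nu$ with

$$Q(\mathbf r)<2\nu<s\kappa(\vartheta)m^2.$$

Apply Lemma 3.12 to $\iota\mathbf r$, with $c=e$ and $y=y'=0$. For small $\varepsilon>0$ it gives a vector $\tilde{\mathbf r}=(\tilde u_i,\tilde v_i)_i$ compatible with $e$ such that

$$L\tilde{\mathbf r}=\chi e,\qquad\chi=\iota m\varepsilon+\nu\varepsilon^2.$$

If $\|y'\|<\|y\|$, some complex-linear operator of rank at most one and norm less than $1$ sends $y$ to $y'$. Put $y_i=e-\gamma_iA_i^*\tilde u_i$. By compatibility, we can choose such operators with

$$N_i'A_ie=A_ie-(1-\beta_i)\tilde u_i,\qquad N_iy_i=y_i-(1+\alpha_i)\tilde v_i.$$

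The resulting family is admissible, with $\Gamma=\{0\}$. The operator $S$ is complex-linear, and $Se=(1-\chi)e$.

The sequence $x_n=\exp(n\ell)\,e$ therefore solves (1.1) if

$$2\ell-\log\bigl((1+\vartheta)\exp(\ell)-\vartheta\bigr)=\log(1-s\chi).$$

Near zero, the two sides are

$$(1-\vartheta)\ell+\tfrac12\vartheta(1+\vartheta)\ell^2+O(|\ell|^3)\qquad\text{and}\qquad-\iota sm\varepsilon+\bigl(\tfrac12s^2m^2-s\nu\bigr)\varepsilon^2+O(\varepsilon^3).$$

The inverse function theorem gives a solution $\ell=-\iota sm\varepsilon/(1-\vartheta)+O(\varepsilon^2)$. Taking real parts,

$$(1-\vartheta)\operatorname{Re}\ell=\frac{s\varepsilon^2}2\bigl(s\kappa(\vartheta)m^2-2\nu\bigr)+O(\varepsilon^3).$$

This is positive for small $\varepsilon$, so $\|x_n\|$ grows geometrically. ∎

Theorems 3.5(b) and 3.13 combine into an exact criterion.

**Corollary 3.14** *Assume* (3.7). *Suppose that every $A_i$ has rank at least $p+2$, or that we are in the complex case. Let $s_n\equiv s>0$ and $\vartheta_n\equiv\vartheta\in(0,1)$. Algorithm 3.4 converges weakly to a point of $\Gamma$ for every admissible family and every initial pair if and only if* (1.4) *holds and*

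$$s\,\Bigl\|\sum_{i=1}^p\omega_iM_i\Bigr\|\le\frac{(1-\vartheta)^2}{1-\vartheta+2\vartheta^2}.$$

*Remark 3.15* (a) Under (3.7) and the rank condition of Theorem 3.13(a), the threshold in Theorem 3.8 is also sharp. Let $s>s^*$, and let $\{\bar x_n\}$ be the cycle constructed for $\vartheta=0$. Choose $\delta>0$ such that (3.10) holds on the closed $\delta$-balls around its points. Given a contraction $f$, let $C$ bound $s\|f(x)-Sx\|$ on these balls. Run Algorithm 3.7 with $s_n\equiv s$, $f_n\equiv f$, $\vartheta_n\equiv0$, $x_1=\bar x_1$, and $t_n$ as in (V3) with $Ct_n\le\delta$. Induction gives $\|x_{n+1}-\bar x_{n+1}\|\le Ct_n\to0$, so $\{x_n\}$ has no weak limit.

(b) Some assumption on dimension is needed for sharpness. Let $p=1$, $\mathcal H=\mathcal K_1=\mathbb R$, $A_1=I$, $\alpha_1=\gamma_1=1$ and $\beta_1=-1$, so that $s^*=3/2$. Here $Sx$ lies between $x$ and each $z\in\Gamma$. Hence (3.4) and Theorem 3.5 hold with $2$ in place of $s^*$.

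(c) Equality cannot be allowed in Theorem 3.5(a) in general. For $p=1$, $A_1=I$, $\alpha_1=\gamma_1=1$ and $\beta_1=0$ we have $s^*=1$. The choice $U_1=I$, $T_1=-I$, $s_n\equiv1$, $\vartheta_n\equiv0$ gives $x_{n+1}=-x_n$.

## 4 Applications

Let $B_i$ and $C_i$ be maximal monotone operators on $\mathcal H$ and $\mathcal K_i$, respectively. Let $g_i:\mathcal H\to\mathcal H$ be $\nu_i$-cocoercive, that is, $\langle g_ix-g_iy,x-y\rangle\ge\nu_i\|g_ix-g_iy\|^2$ with $\nu_i>0$. Let $h_i:\mathcal K_i\to\mathcal K_i$ be $\mu_i$-cocoercive. We consider the split monotone variational inclusion problem

$$\text{find }x\in\mathcal H\text{ with }\ 0\in g_ix+B_ix,\quad0\in h_iA_ix+C_iA_ix,\quad i=1,\dots,p.\tag{4.1}$$

For $\lambda>0$, it is the GSCFPP with

$$U_i=(I+\lambda B_i)^{-1}(I-\lambda g_i),\qquad T_i=(I+\lambda C_i)^{-1}(I-\lambda h_i).$$

**Theorem 4.1** *Suppose that* (4.1) *has a solution and $0<\lambda<4\min_i\{\nu_i,\mu_i\}$. Assume that*

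$$\gamma_i\|A_i\|^2<\Bigl(2-\frac\lambda{2\nu_i}\Bigr)\Bigl(2-\frac\lambda{2\mu_i}\Bigr),\qquad i=1,\dots,p,$$

*and define $s^*$ with $\alpha_i=1-\lambda/(2\nu_i)$ and $\beta_i=\lambda/(2\mu_i)-1$. Under either parameter condition of Theorem 3.5, Algorithm 3.4 converges weakly to a solution of* (4.1). *Under the parameter conditions of Theorem 3.8, Algorithm 3.7 converges strongly to the solution $x^*$.*

*Proof* We check admissibility by the known forward–backward estimate (cf. [2, 11]). For $x,y\in\mathcal H$, put $d=(I-U_i)x-(I-U_i)y$ and $q=g_ix-g_iy$. Monotonicity of $B_i$ gives $\langle d-\lambda q,x-y-d\rangle\ge0$. Thus

$$\langle d,x-y\rangle\ge\|d\|^2+\lambda\nu_i\|q\|^2-\lambda\langle q,d\rangle\ge\Bigl(1-\frac\lambda{4\nu_i}\Bigr)\|d\|^2=\frac{1+\alpha_i}2\|d\|^2.$$

So $U_i$ is $(-\alpha_i)$-demicontractive. Moreover, $I-(1+\alpha_i)(I-U_i)$ is nonexpansive, which makes $I-U_i$ demiclosed at zero. The same argument applies to $T_i$. ∎

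For comparison, [7, Theorem 4.5] has a single linear operator $A$ and requires $\lambda\le2\min_i\{\nu_i,\mu_i\}$ and $\gamma_i\|A\|^2<2-\lambda/(2\mu_i)$. For split common null point problems in the complex case, our bound is exact even within the class of resolvents.

**Theorem 4.2** *In the complex case, let $g_i=0$ and $h_i=0$ for all $i$, and let $\lambda>0$, $s_n\equiv s>0$ and $\vartheta_n\equiv\vartheta\in(0,1)$. Algorithm 3.4 converges weakly to a solution, for all initial pairs and all maximal monotone $B_i,C_i$ for which* (4.1) *is solvable, if and only if*

$$\gamma_i\|A_i\|^2<4\ \ (i=1,\dots,p)\qquad\text{and}\qquad2s\,\kappa(\vartheta)\Bigl\|\sum_{i=1}^p\omega_i(4I-\gamma_iA_i^*A_i)^{-1}\Bigr\|\le1.$$

*Proof* Resolvents are firmly nonexpansive, so we take $\alpha_i=1$ and $\beta_i=-1$. Then $M_i=2(4I-\gamma_iA_i^*A_i)^{-1}$, and Theorem 3.5(b) gives sufficiency.

If the condition fails, Theorem 3.13(b) gives a divergent example whose mappings have the form $(I+N)/2$ with $\|N\|<1$. These are firmly nonexpansive and everywhere defined. By Minty's theorem [3], they are resolvents, with parameter $\lambda$, of maximal monotone operators. ∎

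## 5 Numerical examples

The values below come directly from (1.5). In both examples $\alpha_i=1$ and $\beta_i=-1$, as for metric projections, and $\omega_i=1/p$. Condition (1.2) then requires $\gamma_i\|A_i\|^2<2$.

*Example 5.1* Let the $A_i$ be the orthogonal projections onto $p$ mutually orthogonal nonzero closed subspaces of $\mathcal H$, where $\dim\mathcal H\ge2p$. For $\gamma_i=\gamma\in(0,4)$,

$$M=\frac12I+\frac{\gamma}{2p(4-\gamma)}\sum_iA_i,\qquad s^*=\frac{2p(4-\gamma)}{p(4-\gamma)+\gamma},\qquad s_{\rm sc}=\frac{4-\gamma}2.$$

Thus $s^*/s_{\rm sc}\to p$ as $\gamma\uparrow4$. No larger ratio is possible for any data, because $\|M\|\ge\omega_i\|M_i\|$ for each $i$.

For $s_n\equiv1$ and inertia satisfying (1.3), Theorem 3.5 gives weak convergence whenever $\gamma<4p/(p+1)$. For every $\gamma>4p/(p+1)$, Theorem 3.11 gives an admissible family with divergent iterates.

*Example 5.2* The three matrices of [7, Example 5.1] have

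$$A_1^TA_1=\begin{pmatrix}4&-10\\-10&34\end{pmatrix},\qquad A_2^TA_2=\begin{pmatrix}25&10\\10&8\end{pmatrix},\qquad A_3^TA_3=\begin{pmatrix}27&-3\\-3&13\end{pmatrix}.$$

Take $\gamma_i=1/12$. The numbers $\gamma_i\|A_i\|^2$ are approximately $3.09$, $2.47$ and $2.30$, so each violates (1.2). We find

$$M=\frac8{516}\begin{pmatrix}14&-10\\-10&44\end{pmatrix}+\frac8{820}\begin{pmatrix}40&10\\10&23\end{pmatrix}+\frac8{726}\begin{pmatrix}35&-3\\-3&21\end{pmatrix}\approx\begin{pmatrix}0.993&-0.091\\-0.091&1.138\end{pmatrix}.$$

Hence $s^*\approx0.846$, whereas $s_{\rm sc}\approx0.642$. At these step sizes, the relaxation $s_n\equiv0.8$ used in [7] is covered by Theorems 3.5(a) and 3.8, but not by the scalar bound.

## 6 Conclusion

Under their original conditions on the inertial and viscosity terms, both algorithms of [7] converge for demicontractive mappings on the step-size range (1.4), with relaxation parameters in any compact subinterval of $(0,1/\|M\|)$. Under (3.7) and the rank conditions of Sect. 3.3, this threshold is exact for each fixed tuple of linear operators. With constant positive inertia, the boundary is settled as well.

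We have not classified the boundary case $\limsup s_n=s^*$ under (1.3). Nor have we determined the exact thresholds for real operators of low rank, for nonexpansive mappings with general real data, or for metric projections.

## References

1. Álvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
2. Bartz, S., Dao, M.N., Phan, H.M.: Conical averagedness and convergence analysis of fixed point algorithms. J. Glob. Optim. **82**, 351–373 (2022)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
4. Berinde, V.: An inertial self-adaptive algorithm for solving split feasibility problems and fixed point problems in the class of demicontractive mappings. J. Inequal. Appl. **2024**, 82 (2024)
5. Cegielski, A.: Strict pseudocontractions and demicontractions, their properties, and applications. Numer. Algorithms **95** (2024)
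6. Censor, Y., Segal, A.: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587–600 (2009)
7. Chen, H.-Y.: Weak and strong convergence of inertial algorithms for solving split common fixed point problems. J. Inequal. Appl. (2021)
8. Chen, H.-Y., Sahu, D.R., Wong, N.C.: Iterative algorithms for solving multiple split common fixed problems in Hilbert spaces. J. Nonlinear Convex Anal. **19**, 265–285 (2018)
9. Cortild, D., Peypouquet, J.: Krasnoselskii–Mann iterations: inertia, perturbations and approximation. J. Optim. Theory Appl. (2025). arXiv:2401.16870
10. Gebregiorgis, S., Kumam, P., Sitthithakerngkiet, K.: Relaxed inertial self-adaptive algorithm for the split feasibility problem with multiple output sets and fixed-point problem in the class of demicontractive mappings. Fixed Point Theory Algorithms Sci. Eng. **2024**, 15 (2024)
11. Giselsson, P.: Nonlinear forward-backward splitting with projection correction. SIAM J. Optim. **31**, 2199–2226 (2021)
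12. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291
13. Huang, X., Ryu, E.K., Yin, W.: Tight coefficients of averaged operators via scaled relative graph. J. Math. Anal. Appl. **490**, 124211 (2020)
14. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
15. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791
16. Moudafi, A.: The split common fixed point problem for demicontractive mappings. Inverse Probl. **26**, 055007 (2010)
17. Ogura, N., Yamada, I.: Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. Numer. Funct. Anal. Optim. **23**, 113–137 (2002)
18. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
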